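\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\bar h_{\mathrm{dec}}}
\newcommand{\hc}{\bar h_{\mathrm{cen}}}
\newcommand{\hr}{\bar h_{\mathsf{RR}}}
\newcommand{\hg}{\bar h_{\mathsf{CAG}}}

\begin{document}
\title{Decentralized Status Update over a Collision Channel:\\ The Minimum Age of Information at High Total Arrival Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ terminals with independent Bernoulli packet arrivals that share an error-free slotted collision channel. Each terminal observes only its own arrivals. We study the minimum time-average age of information (AoI) over all decentralized protocols, which may use identities, shared randomness, idle/success/collision feedback and unlimited piggybacked data. For a common arrival rate $\lambda$ with $N\lambda\ge2$, we prove that the minimum is
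\[
\frac{N-1}{2}+\frac1\lambda-\frac{(1-\lambda)^2}{N\lambda^2(2-\lambda)}
\]
up to an error of at most $e^{-N\lambda/7}/\lambda$. A simple polling rule attains this value within the same error. For arbitrary rates bounded away from zero, round robin is within an additive $O(1/N)$ of the best decentralized protocol, and decentralization costs the average of $1/\lambda_n-1$ slots, up to $O(1/N)$. When $\lambda=\theta/N$ with any fixed $\theta>11/16$, this cost is linear in $N$. The converses rest on one inequality: delivered packets can be fresher than the stationary distribution only in proportion to the number of idle and collided slots.
\end{abstract}

\section{Introduction}
In a massive Internet of Things uplink, a base station (BS) tries to keep a recent status of many terminals. Its performance is measured by the age of information (AoI), the time since the generation of the newest packet received from a terminal \cite{kaul12}. Packets are generated at random times. A scheduler that saw these times would serve terminals just after an arrival. In an uplink, however, this knowledge is scattered among the terminals and can be shared only through the channel being scheduled.

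Jiang \emph{et al.} \cite{jiang18} asked for the minimum AoI that can be reached in a decentralized way. They showed that round robin with one-packet buffers (RR-ONE) achieves
\begin{equation}\label{rr}
\hr=\frac{N-1}{2}+\frac1N\sum_{n=1}^N\frac1{\lambda_n},
\end{equation}
where $\lambda_n$ is the arrival rate of terminal $n$. They proved that this is optimal among renewal schedules that are independent of the arrivals, using the arrivals-see-time-averages (ASTA) property \cite{melamed95}. For other policies, their lower bound is $\max\{(N+1)/2,\ N^{-1}\sum_n1/\lambda_n\}$.

This determines the leading term $N/2$, which is present even without random arrivals. It leaves open whether the term due to random arrivals can be avoided. A terminal with a stale packet could yield its slot, and a terminal with a fresh one could contend. Terminals could also signal through silence or deliberate collisions. All these actions depend on the arrivals, so ASTA does not apply to them.

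We answer this question when the total arrival rate is large. The contributions are as follows.
\begin{itemize}
\item We prove an ASTA inequality for every decentralized protocol. It bounds the bias of delivered packets towards small ages by $11/5$ times the expected number of unsuccessful slots.
\item For identical rates with $N\lambda\ge2$, we give the minimum decentralized AoI in closed form, with error at most $e^{-N\lambda/7}/\lambda$. A capped version of age-greedy polling attains it within this error, without knowing $\lambda$.
\item For arbitrary rates bounded away from zero, we show that no decentralized protocol improves on RR-ONE by more than $O(1/N)$ slots.
\item We separate decentralized from centralized scheduling. For rates bounded away from zero, the difference between the two optima is $N^{-1}\sum_n(1/\lambda_n-1)+O(1/N)$. For $\lambda=\theta/N$ with fixed $\theta>11/16$, it is linear in $N$.
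\end{itemize}
For example, take $N=1000$ and $\lambda=0.05$. The bounds of \cite{jiang18} place the decentralized optimum in $[500.5,\,519.5]$. We show that it is $519.31\pm0.02$.

Section \ref{sec_model} gives the model and states four theorems, which are proved in Sections \ref{sec_asta}--\ref{sec_price}. Section \ref{sec_end} discusses what remains open. The lemmas are proved in the appendix.

\subsection{Related Work}
Kadota \emph{et al.} \cite{kadota16} proved that age-greedy scheduling is optimal in symmetric networks where fresh packets are always available. Centralized scheduling with random arrivals is studied in \cite{hsu17,kadota19,jiang18b}. In \cite{jiang18b}, Jiang \emph{et al.} solve the decoupled single-terminal problem and ask whether a decentralized protocol can be nearly optimal in every regime. Their positive answer is supported by simulations and uses carrier sensing with negligible overhead. They single out the regime of constant $N\lambda$ as the most difficult.

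Chen \emph{et al.} \cite{chen19} showed that stabilized ALOHA is asymptotically optimal when $N\lambda$ is below $1/e$. Their lower bounds are $1/\lambda$ and $N/(2C)+1/2$, where $C$ bounds the throughput. For a class that contains round robin, $C=1$, and these are the bounds of \cite{jiang18}. Recent lower bounds for the narrower class of feedback-free random access appear in \cite{zhu26}.

Polling by a BS that cannot see the packet ages is studied in \cite{gong20,liu22,zhao25}, in models with weights and unreliable links. The guarantees in \cite{liu22,zhao25} are multiplicative and use lower bounds that also hold under full observation. Liu \emph{et al.} \cite{liu22} observed numerically that their policy loses an amount inversely proportional to the lowest arrival rate, relative to its fully informed version. To our knowledge, no earlier converse separates the class of all decentralized protocols from centralized scheduling in the present model.

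Our proof borrows an idea of Molle \cite{molle82}, who bounded the throughput of random access with a genie that identifies two transmitters in each collision. In our setting the private states keep changing, terminals may transmit without a new packet, and throughput one is feasible. The new ingredient is a potential on posterior age distributions, which converts the genie's information into a bound on freshness.

\section{System Model, Problem Formulation and Main Results}\label{sec_model}
We use the arrival and channel model of \cite{jiang18}. At the start of each slot $t\ge1$, terminal $n$ receives a packet with probability $\lambda_n\in(0,1]$, independently over slots and terminals. The age $a_n(t)$ of its newest packet is $1$ if there is an arrival and $a_n(t-1)+1$ otherwise. Put
\[
q_n=1-\lambda_n,\qquad \gamma_n(j)=\lambda_nq_n^{j-1}\ \ (j\ge1),\qquad \sigma_n^2=q_n/\lambda_n^2,
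\]
with $0^0=1$. Then $\gamma_n$ is the stationary law of $a_n(t)$. We write $A_n$ for a variable with this law, which has mean $1/\lambda_n$ and variance $\sigma_n^2$. The index $n$ is dropped from these symbols when the rates are identical. For a finite measure $\nu$, we write $\nu(f)=\int f\,d\nu$ and denote its mass by $|\nu|$.

Let $U_n(t)=1$ if terminal $n$ transmits in slot $t$, and let $S_n(t)=1$ if it is the only terminal to do so. Both are zero otherwise. A terminal always sends its newest packet, and may do so even if that packet has already been delivered. The AoI evolves as
\[
h_n(t)=\begin{cases}a_n(t),&S_n(t)=1,\\ h_n(t-1)+1,&S_n(t)=0,\end{cases}
\qquad a_n(0)=h_n(0)=1.
\]
In particular, $a_n(t)$ has the law of $\min\{A_n,t+1\}$. The time-average AoI of a policy $\pi$ is
\[
\bar h_\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\E h_n(t).
\]

\begin{defi}[Decentralized protocol]
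There is a public random seed, and each terminal has a private one. The seeds are independent of the arrivals. After each slot, everyone learns whether it was idle, successful or a collision. After a success, everyone also learns the sender's identity, seed and entire arrival history up to that slot. These data and the public seed form the \emph{public history}. A protocol is \emph{decentralized} if $U_n(t)$ is a function of $n$, $t$, the public history before slot $t$, and terminal $n$'s own seed and arrivals up to slot $t$.
\end{defi}

The definition covers packet headers of any length and any downlink message computed from what the BS has observed. Let $\hd$ be the infimum of $\bar h_\pi$ over decentralized protocols. Let $\hc$ be the infimum over \emph{centralized} policies, whose decisions in slot $t$ may use all arrivals up to slot $t$. By \cite{jiang18},
\begin{equation}\label{old}
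\max\Big\{\frac{N+1}2,\ \frac1N\sum_n\frac1{\lambda_n}\Big\}\le\hc\le\hd\le\hr .
\end{equation}

Define the \emph{buffer age} $b_n(t)$ as $a_n(t)$ if the BS does not hold the newest packet of terminal $n$ before slot $t$, and as $\infty$ otherwise. If $b_n(t)=\infty$, then $a_n(t)=h_n(t-1)+1$, so a success does not reduce the AoI. A slot is \emph{wasted} if it is idle or a collision, and $W_T$ is the number of wasted slots among the first $T$. Throughout,
\[
\kappa=11/5,\qquad \ell=\lfloor N/7\rfloor,\qquad L=\ell+1 .
\]

\subsection{Main Results}
\begin{theorem}[ASTA inequality]\label{thm_asta}
Fix a decentralized protocol and a constant $\Omega\ge0$. For each $n$ and $t$, let $f_{n,t}$ be a nonincreasing real function on $\{1,2,\dots,\infty\}$ that is determined by the public history before slot $t$ and satisfies $f_{n,t}(1)-f_{n,t}(\infty)\le\Omega$. Then, for every $T$,
\begin{equation}\label{asta}
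\E\sum_{t=1}^T\sum_{n=1}^NS_n(t)\big[f_{n,t}(b_n(t))-\gamma_n(f_{n,t})\big]\le\kappa\,\Omega\,\E W_T .
\end{equation}
\end{theorem}

\begin{defi}[CAG]
The \emph{capped age-greedy} protocol keeps public counters $k_n(t)$, with $k_n(0)=n$. In slot $t$ it polls the terminal $n$ with the largest $k_n(t-1)$, breaking ties by index. Only that terminal transmits, and $k_n(t)=\min\{a_n(t),L\}$. Every other counter increases by one.
\end{defi}

CAG needs only the timestamps of received packets. The cap prevents it from repeatedly polling a terminal that has nothing new to send.

\begin{theorem}[Minimum AoI]\label{thm_min}
Suppose that all rates equal $\lambda$, and let
\[
J=\frac{N+1}2+\sum_{i=1}^{\ell}q^i-\frac1N\sum_{1\le j<i\le\ell}(1-q^j)q^i .
\]
For all $N$ and $\lambda$,
\begin{equation}\label{sandwich}
J\le\hd\le\hg\le J+\frac65\,\frac{q^L}{\lambda}.
\end{equation}
If $N\lambda\ge2$, then both $\hd$ and $\hg$ are within $q^L/\lambda\le e^{-N\lambda/7}/\lambda$ of
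\begin{equation}\label{hstar}
h^*=\frac{N-1}2+\frac1\lambda-\frac{(1-\lambda)^2}{N\lambda^2(2-\lambda)} .
\end{equation}
\end{theorem}

\begin{theorem}[Additive optimality of RR-ONE]\label{thm_rr}
For all $N$ and all rates,
\[
0\le\hr-\hd\le\frac8{N^2}\sum_{n=1}^N\sigma_n^2 .
\]
\end{theorem}

By \eqref{hstar}, the order $1/N$ of this bound is exact for any fixed common rate $\lambda<1$.

\begin{theorem}[Price of decentralization]\label{thm_price}
(i) For all $N$ and all rates,
\[
\frac1N\sum_n\frac{q_n}{\lambda_n}-\frac{10}N\max_n\sigma_n^2\ \le\ \hd-\hc\ \le\ \frac1N\sum_n\frac{q_n}{\lambda_n}.
\]
(ii) Let all rates equal $\theta/N$, where $\theta>11/16$ is fixed. Then
\[
\liminf_{N\to\infty}\frac{\hd}N\ >\ \lim_{N\to\infty}\frac{\hc}N=\phi(\theta)\triangleq\frac1\theta+\frac12\Big(1-\frac1\theta\Big)_+^2 .
\]
\end{theorem}

\section{Proof of Theorem \ref{thm_asta}: The ASTA Inequality}\label{sec_asta}
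Condition on all seeds, so that the protocol is deterministic. The case $\Omega=0$ is trivial. Otherwise, after shifting and scaling, we may assume that $\Omega=1$ and that every $f_{n,t}$ belongs to the set $\mathcal F$ of nonincreasing functions from $\{1,2,\dots,\infty\}$ to $[0,1]$.

For a finite measure $\nu$ on $\{1,2,\dots,\infty\}$, define
\[
\Delta_n(\nu)=\sup_{f\in\mathcal F}\big[\nu(f)-|\nu|\,\gamma_n(f)\big].
\]
This quantity is nonnegative and positively homogeneous. It measures how much fresher $\nu$ is than the stationary law. Let $P_n$ be the Markov kernel that sends $b$ to $1$ with probability $\lambda_n$ and to $b+1$ otherwise, where $\infty+1=\infty$. Let $\delta_\infty$ be the unit mass at $\infty$.

\begin{lemma}\label{lm_pot}
For finite measures $\nu$ and $\nu'$:
(a) $\Delta_n(\delta_\infty)=0$;
(b) $\Delta_n(\nu P_n)\le\Delta_n(\nu)$;
(c) $\Delta_n(\nu)+\Delta_n(\nu')\le\Delta_n(\nu+\nu')+\min\{|\nu|,|\nu'|\}$.
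\end{lemma}

Part (c) bounds the gain from learning one bit about a terminal. The next lemma charges these gains to wasted slots.

\begin{lemma}\label{lm_count}
Let $U_1,\dots,U_N$ be independent Bernoulli variables with means $p_1,\dots,p_N$. Then
\[
\sum_{n=1}^N\Pr\Big\{\sum_{m<n}U_m\le1\Big\}\min\{p_n,1-p_n\}\le\kappa\Pr\Big\{\sum_{n=1}^NU_n\ne1\Big\}.
\]
\end{lemma}

Following Molle \cite{molle82}, we enlarge the history for the analysis. After slot $t$, a genie announces $U_1(t),U_2(t),\dots$ in order. It stops after the second $1$, or when the list ends. If there was exactly one transmitter, it also announces that terminal's arrival history. Let $\mathcal G_t$ denote all announcements through slot $t$. They determine the public history.

Given $\mathcal G_{t-1}$, each $U_n(t)$ is a function of the arrivals at terminal $n$. Hence a given announcement in slot $t$ imposes separate constraints on the individual terminals. By induction, the arrival patterns that produce a given value of $\mathcal G_t$ form a product set. The arrival histories of the terminals are therefore conditionally independent given $\mathcal G_t$.

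Let $\mu_{n,t}$ be the law of $b_n(t)$ given $\mathcal G_{t-1}$. Let $\mu^+_{n,t}$ be $\delta_\infty$ if $S_n(t)=1$, and the law of $b_n(t)$ given $\mathcal G_t$ otherwise. New arrivals are independent of the past, so
\begin{equation}\label{update}
\mu_{n,1}=\delta_\infty P_n,\qquad \mu_{n,t+1}=\mu^+_{n,t}P_n .
\end{equation}

Fix $t$ and $n$, and condition on $\mathcal G_{t-1}$. Write $\mu_{n,t}=\nu^0+\nu^1$, where $\nu^u(\cdot)=\Pr\{b_n(t)\in\cdot\,,\ U_n(t)=u\}$, and put $p_n=|\nu^1|$. Let $\alpha_n$ be the probability that $U_n(t)$ is announced, that is, that $\sum_{m<n}U_m(t)\le1$. Let $s_n$ be the probability that all other terminals are silent. The second event is contained in the first, and both are independent of the arrivals at terminal $n$.

If $U_n(t)$ is not announced, then $\mu_{n,t}^+=\mu_{n,t}$. If it is announced to be $u$ and terminal $n$ does not succeed, then $\mu^+_{n,t}=\nu^u/|\nu^u|$. By homogeneity and Lemma \ref{lm_pot}(a) and (c),
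\begin{align*}
&\E\big[\Delta_n(\mu^+_{n,t})+S_n(t)\big(f_{n,t}(b_n(t))-\gamma_n(f_{n,t})\big)\,\big|\,\mathcal G_{t-1}\big]\\
&\quad=(1-\alpha_n)\Delta_n(\mu_{n,t})+\alpha_n\Delta_n(\nu^0)+(\alpha_n-s_n)\Delta_n(\nu^1)+s_n\big[\nu^1(f_{n,t})-p_n\gamma_n(f_{n,t})\big]\\
&\quad\le(1-\alpha_n)\Delta_n(\mu_{n,t})+\alpha_n\big[\Delta_n(\nu^0)+\Delta_n(\nu^1)\big]\\
&\quad\le\Delta_n(\mu_{n,t})+\alpha_n\min\{p_n,1-p_n\}.
\end{align*}
By Lemma \ref{lm_count}, the last terms sum over $n$ to at most $\kappa$ times the conditional probability that slot $t$ is wasted. By \eqref{update} and Lemma \ref{lm_pot}, we have $\Delta_n(\mu_{n,1})=0$ and $\Delta_n(\mu_{n,t+1})\le\Delta_n(\mu^+_{n,t})$. Take expectations and sum over $n$ and $t$. The potentials telescope and the final ones are nonnegative, which proves \eqref{asta}. \hfill$\square$

\section{Proof of Theorem \ref{thm_min}: Minimum AoI with Identical Rates}\label{sec_min}
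We compare every protocol with an ideal system in which each slot delivers a packet of independent age. For a sequence $\mathbf d=(d_s)$ with values in $\{1,2,\dots,\infty\}$, let
\[
Z_{t,x}(\mathbf d)=\#\{s\le t:\ d_s+t-s\le x\}.
\]
If $d_s$ is the age delivered in slot $s$, this counts the delivered packets whose age at time $t$ is at most $x$. Only indices $s>t-x$ can contribute, so $Z_{t,x}\le x$. Put $M=N+\ell$.

\begin{lemma}\label{lm_ideal}
Let $\mathbf B=(B_s)$ be i.i.d.\ with the law of $\min\{A,L\}$. Then $Z_{t,x}(\mathbf B)\ge N$ for $x\ge M$, and
\[
\E\sum_{x=0}^M\big(N-Z_{t,x}(\mathbf B)\big)_+=NJ .
\]
\end{lemma}

\subsection{Converse}
Fix a decentralized protocol and $T\ge M$, and take $\mathbf B$ independent of the system. For $1\le s\le T$, let $D_s=\min\{b_n(s),L\}$ if terminal $n$ succeeds in slot $s$, and let $D_s=\infty$ if the slot is wasted. For all other $s$, let $D_s=B_s$. Define
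\[
\Psi(\mathbf d)=\sum_{t=1}^{T+M}\sum_{x=0}^M\big(N-Z_{t,x}(\mathbf d)\big)_+ .
\]

Suppose that $x\le M\le t\le T$ and $h_n(t)\le x$. The initial packet has age $t+1$, so the packet that the BS holds from terminal $n$ was first delivered in some slot $s\ge1$. For this slot, $D_s+t-s\le h_n(t)\le x$. Different terminals give different slots, so at most $Z_{t,x}(\mathbf D)$ terminals have AoI at most $x$. Therefore
\[
\sum_nh_n(t)=\sum_{x\ge0}\#\{n:h_n(t)>x\}\ge\sum_{x=0}^M\big(N-Z_{t,x}(\mathbf D)\big)_+ .
\]
Fewer than $2M$ other values of $t$ occur in $\Psi$, and hence
\begin{equation}\label{path}
\sum_{t=1}^T\sum_nh_n(t)\ge\Psi(\mathbf D)-2M(M+1)N .
\end{equation}

Next, raise one coordinate $d_s$, with $1\le s\le T$, from $d$ to $d+1$. This affects only the terms of $\Psi$ with $(t,x)=(s+j,d+j)$ and $0\le j\le M-d$. Each of them increases by $0$ or $1$. The increase is $1$ whenever $x\le N$, because $Z_{t,x}\le x$. Whatever the other coordinates are,
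\begin{equation}\label{incr}
(N-d+1)_+\le\Psi|_{d_s=d+1}-\Psi|_{d_s=d}\le(M-d+1)_+ .
\end{equation}
Also, $d_s=\infty$ gives the same value as $d_s=M+1$.

We now pass from $\mathbf B$ to $\mathbf D$ one coordinate at a time, as in Lindeberg's replacement method. Let
\[
g_s(d)=\E_{\mathbf B}\,\Psi(\dots,B_0,D_1,\dots,D_{s-1},d,B_{s+1},\dots),\qquad
\bar g_s=\sum_{a\ge1}\gamma(a)\,g_s(\min\{a,L\}),
\]
where $\E_{\mathbf B}$ averages over $\mathbf B$ only. The function $g_s$ is nondecreasing and is determined by the public history before slot $s$. By telescoping,
\begin{equation}\label{hybrid}
\E\Psi(\mathbf D)-\E\Psi(\mathbf B)=\E\sum_{s=1}^T\big[g_s(D_s)-\bar g_s\big].
\end{equation}
Summing \eqref{incr} over $d$ gives
\[
g_s(L)-g_s(1)\le\Omega\triangleq\ell N+\frac{\ell(\ell+1)}2,\qquad
g_s(\infty)-g_s(L)\ge\Gamma\triangleq\frac{(N-\ell)(N-\ell+1)}2 .
\]
Apply Theorem \ref{thm_asta} with $f_{n,s}(b)=-g_s(\min\{b,L\})$. It shows that the successful slots contribute at least $-\kappa\Omega\,\E W_T$ to \eqref{hybrid}. Since $\bar g_s\le g_s(L)$, the wasted slots contribute at least $\Gamma\,\E W_T$. As $\ell\le N/7$,
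\[
\kappa\Omega\le\frac{33N^2}{98}+\frac{11N}{70}\le\frac{36N^2}{98}+\frac{3N}7\le\Gamma .
\]
Thus $\E\Psi(\mathbf D)\ge\E\Psi(\mathbf B)=(T+M)NJ$. Dividing \eqref{path} by $NT$ and letting $T\to\infty$ gives $\hd\ge J$.

\subsection{Achievability}
Run CAG, and let $C_s=\min\{a_n(s),L\}$, where $n$ is the terminal polled in slot $s$. To match the initial counters, regard terminal $n$ as having been polled in slot $1-n$ with $C_{1-n}=1$.

Some terminal is not polled in the $N-1$ slots before slot $t$, so $\max_nk_n(t-1)\ge N\ge L$. Each poll therefore replaces the largest aged counter by a smaller number. By induction, the counters at time $t$ are the $N$ smallest of the numbers $C_s+t-s$ with $1-N\le s\le t$. The last $N$ of these numbers are at most $M$. It follows that
\begin{equation}\label{counters}
N\le\max_nk_n(t)\le M,\qquad \sum_nk_n(t)=\sum_{x=0}^M\big(N-Z_{t,x}(\mathbf C)\big)_+ .
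\end{equation}
If $s<s'$ are consecutive polls of one terminal, its counter at time $s'-1$ is the largest and equals $C_s+s'-1-s$. Hence
\begin{equation}\label{spacing}
N-\ell\le s'-s\le N+L-C_s .
\end{equation}

The value $C_s$ depends only on the arrival indicators of the polled terminal in the \emph{window} of $\ell$ slots ending at $s$. We say that the poll \emph{reads} these indicators. The schedule depends only on indicators that have been read. Given those, the unread indicators remain independent with their original law. By \eqref{spacing}, consecutive windows of a terminal are separated by at least $N-2\ell\ge5\ell$ unread slots. Consequently, the $C_s$ with $s\ge L$ are i.i.d.\ with the law of $\min\{A,L\}$. By \eqref{counters} and Lemma \ref{lm_ideal}, $\E\sum_nk_n(t)=NJ$ for all large $t$.

It remains to compare the counters with the AoI. From a poll of terminal $n$ in slot $s\ge L$ until its next poll, $h_n-k_n$ equals $e_s=(a_n(s)-L)_+$. This is zero unless the window contains no arrival, which has probability $q^\ell$. In that case $C_s=L$, so the difference lasts at most $N$ slots by \eqref{spacing}. Moreover, $e_s$ is then the length of the arrival-free run of slots ending at $s-\ell$.

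Let $G$ be the number of unread slots in this run. Given the indicators read through slot $s$, its mean is at most $q/\lambda$. Going backwards in time, the run crosses a full gap of at least $5\ell$ unread slots before it enters each earlier window. Thus $e_s\le6G/5$, and $\E e_s\le\frac65q^L/\lambda$. There is one poll per slot, so $\hg\le J+\frac65q^L/\lambda$. This proves \eqref{sandwich}.

\subsection{The Closed Form}
We have $\sum_{i=1}^\ell q^i=(q-q^L)/\lambda$ and
\[
\sum_{1\le j<i}(1-q^j)q^i=\frac q\lambda\sum_{j\ge1}(q^j-q^{2j})=\frac{q^2}{\lambda^2(2-\lambda)} .
\]
Therefore $J=h^*-q^L/\lambda+R$, where
\[
0\le R\le\frac1N\sum_{i\ge L}(i-1)q^i=\frac{q^L}{N\lambda}\Big(\ell+\frac q\lambda\Big)\le\frac{q^L}\lambda\Big(\frac17+\frac1{N\lambda}\Big).
\]
Since $\frac15+\frac17+\frac12<1$, the claim for $N\lambda\ge2$ follows from \eqref{sandwich}. Finally, $L>N/7$ gives $q^L\le e^{-N\lambda/7}$. \hfill$\square$

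\section{Proof of Theorem \ref{thm_rr}: RR-ONE with Arbitrary Rates}\label{sec_rr}
We give each terminal a quadratic potential, centered so that the stationary value of a success is the same for all terminals. Let $m_n$ and $v_n$ be the mean and variance of $\min\{A_n,L\}$, and put
\[
\beta_n=m_n+\sqrt{N^2-v_n},\qquad r_n(x)=\tfrac12(\beta_n-x)_+^2,\qquad f_n(b)=r_n(\min\{b,L\}).
\]
Since $1\le m_n\le L$ and $v_n\le\ell^2/4$, we have $L\le\beta_n\le N+L$. Hence
\[
\gamma_n(f_n)=\frac{(\beta_n-m_n)^2+v_n}2=\frac{N^2}2,\qquad
\kappa\big[f_n(1)-f_n(\infty)\big]\le\kappa\ell(N+\ell)\le\frac{N^2}2 .
\]
Theorem \ref{thm_asta} now gives
\begin{equation}\label{reward}
\E\sum_{t\le T}\sum_nS_n(t)f_n(b_n(t))\le\frac{N^2}2(T-\E W_T)+\frac{N^2}2\E W_T=\frac{N^2T}2 .
\end{equation}

For every $x$, we have $r_n(x)-r_n(x+1)=\int_x^{x+1}(\beta_n-u)_+\,du\ge\beta_n-x-\frac12$. After this aging step, a success raises $r_n(h_n)$ by at most $f_n(b_n(t))$. This includes the case $b_n(t)=\infty$, in which the success has no effect. Thus
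\[
r_n(h_n(t))-r_n(h_n(t-1))\le S_n(t)f_n(b_n(t))-\beta_n+h_n(t-1)+\tfrac12 .
\]
Sum over $n$ and $t$, use \eqref{reward}, and note that $r_n(h_n(t))$ is bounded. Since $\sqrt{N^2-v_n}\ge N-v_n/N$ and $m_n=(1-q_n^L)/\lambda_n$, we obtain
\[
\hd\ge\frac1N\sum_n\beta_n-\frac{N+1}2\ge\hr-\frac1N\sum_n\Big(\frac{q_n^L}{\lambda_n}+\frac{v_n}N\Big).
\]
Truncation does not increase variance, so $v_n\le\sigma_n^2$. Also, $L\lambda_nq_n^{L-1}\le1$ because it is a binomial probability. Hence $q_n^L/\lambda_n\le\sigma_n^2/L\le7\sigma_n^2/N$, and the theorem follows. \hfill$\square$

\begin{remark}[Carrier sensing]
The bound also holds if idle periods and collisions take one slot, while a success occupies $K\ge1$ slots and conveys the data held at its start. Credit each delivery to its first slot, which lowers the average AoI of every protocol by $K-1$. Nothing is announced in the other $K-1$ slots, so by Lemma \ref{lm_pot}(b) they can be left out of $W_T$ in \eqref{asta}. Take $\beta_n=m_n+\sqrt{K^2N^2-v_n}$. Then $\gamma_n(f_n)=K^2N^2/2$ and $\kappa[f_n(1)-f_n(\infty)]\le KN^2/2$, so the bound in \eqref{reward} becomes $KN^2(T+K)/2$. The rest of the proof shows that no protocol improves on the credited round-robin value $(KN-1)/2+N^{-1}\sum_n1/\lambda_n$ by more than $8N^{-2}\sum_n\sigma_n^2$. Here the rates are measured per short slot.
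\end{remark}

\section{Proof of Theorem \ref{thm_price}: The Price of Decentralization}\label{sec_price}
We need two upper bounds on the centralized optimum.

\begin{lemma}\label{lm_cen}
For all $N$ and all rates, $\hc\le\frac{N+1}2+\frac2N\max_n\sigma_n^2$.
\end{lemma}

\begin{lemma}\label{lm_crit}
If all rates equal $\theta/N$ for a fixed $\theta>0$, then $\limsup_{N\to\infty}\hc/N\le\phi(\theta)$.
\end{lemma}

Since $\hr=\frac{N+1}2+\frac1N\sum_nq_n/\lambda_n$, part (i) follows from \eqref{old}, Theorem \ref{thm_rr} and Lemma \ref{lm_cen}. For part (ii) we distinguish two cases.

\subsection{The Case $11/16<\theta\le1$}
Here $\phi(\theta)=1/\theta$, and $\hc/N\to1/\theta$ by \eqref{old} and Lemma \ref{lm_crit}. Fix a decentralized protocol and an integer $x\ge0$. Let $Tz$ be the expected number of successes with buffer age at most $x$ in the first $T$ slots, and let $w=\E W_T/T$. Theorem \ref{thm_asta} with $f(b)=\mathbf 1\{b\le x\}$ gives $z\le1-q^x+\kappa w$. Also $z\le1-w$. Eliminating $w$ gives $z\le1-\frac5{16}q^x$.

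Apart from the initial packets, only these successes can bring an AoI to $x$ or below, and each keeps it there for at most $x$ slots. Moreover, $h_n(t)\ge a_n(t)$. The upper limit of the average of $\Pr\{h_n(t)\le x\}$ over $n$ and $t\le T$ is therefore at most
\[
\min\Big\{1-q^x,\ \frac xN\Big(1-\frac5{16}q^x\Big)\Big\}.
\]
Summing the complementary probabilities over $x$ and using Fatou's lemma,
\[
\hd\ge\frac1\lambda+\sum_{x\ge0}\Big[1-q^x-\frac xN\Big(1-\frac5{16}q^x\Big)\Big]_+ .
\]
With $x=uN$, the bracket converges uniformly for $u\in[0,1]$ to $1-e^{-\theta u}-u(1-\frac5{16}e^{-\theta u})$. This function vanishes at $0$ and has derivative $\theta-\frac{11}{16}>0$ there. Hence $\liminf\hd/N>1/\theta$.

\subsection{The Case $\theta>1$}
Let $u=1-1/\theta$ and $c=\lceil uN\rceil$. Define
\[
r(x)=\tfrac12(c-x)_+(c-x+1)_+,\qquad V(h,a)=\frac{\min\{a,h-c\}}\lambda-r(h),
\]
with $r(\infty)=0$. Suppose that a terminal ends a slot with AoI $h$ and packet age $a$, and put $y=\min\{a,h-c\}$. Before the transmission in the next slot, $h$ becomes $h+1$. At the same time, $y$ becomes $y+1$ with probability $q$ and $1-(c-h)_+$ with probability $\lambda$. Since $r(h)-r(h+1)=(c-h)_+$, the expected increase of $V$ is
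\[
\frac1\lambda-y\ge\frac1\lambda+c-h .
\]
A success with finite buffer age $b$ then takes $V$ from at most $b/\lambda$ to $(b-c)/\lambda-r(b)$. A success with $b=\infty$ does not change $V$. Finally, $\E V\le\E a_n(t)/\lambda\le1/\lambda^2$ at all times. Thus every centralized policy satisfies
\begin{equation}\label{drift}
\E\sum_{t\le T}\sum_nh_n(t-1)\ge NT\Big(c+\frac1\lambda\Big)-\E\sum_{t\le T}\sum_nS_n(t)\Big(\frac c\lambda+r(b_n(t))\Big)-O(1),
\end{equation}
where the last term does not depend on $T$.

There is at most one success per slot, and $r(b)\le r(1)$. Hence $\hc\ge c+1/\lambda-(c/\lambda+r(1))/N$, which is also the bound implied by the decoupled problem in \cite{jiang18b}. After division by $N$, this bound tends to $u+1/\theta-u/\theta-u^2/2=\phi(\theta)$. With Lemma \ref{lm_crit}, we get $\hc/N\to\phi(\theta)$.

For a decentralized protocol, put $j=\lfloor1/(3\lambda)\rfloor$ and $f(b)=r(\min\{b,j+1\})\ge r(b)$. Then $\kappa[f(1)-f(\infty)]\le\kappa cj\le c/\lambda$. By Theorem \ref{thm_asta}, the expected sum on the right of \eqref{drift} is at most
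\[
\Big(\frac c\lambda+\gamma(f)\Big)(T-\E W_T)+\frac c\lambda\,\E W_T\le T\Big(\frac c\lambda+\gamma(f)\Big).
\]
As $N\to\infty$, $A/N$ converges in law to an exponential variable $X$ of rate $\theta$. Therefore
\[
\liminf_{N\to\infty}\frac{\hd}N\ge\phi(\theta)+\frac12\Big[u^2-\E\Big(u-\min\Big\{X,\frac1{3\theta}\Big\}\Big)_+^2\Big]>\phi(\theta).
\]
This completes the proof. \hfill$\square$

\section{Conclusions and Discussions}\label{sec_end}
On a collision channel, a decentralized protocol can select fresh packets only by wasting slots. When the total arrival rate is large, a wasted slot costs more than the selection saves, except for very old packets. This determines the minimum AoI for identical rates up to an error of $e^{-N\lambda/7}/\lambda$. It also shows that, for rates bounded away from zero, both terms of the round-robin value \eqref{rr} are unavoidable up to $O(1/N)$.

Some questions remain. For fixed $\theta=N\lambda\ge2$, Theorem \ref{thm_min} determines $\hd/N$ only to within $e^{-\theta/7}/\theta$, and we do not claim that the exponent $1/7$ is best. Decentralization is free to first order for $\theta<1/e$ by \cite{chen19}, and it is not for $\theta>11/16$. We have not located the transition. Finally, the proofs use independent Bernoulli arrivals and feedback that does not reveal the number of colliding terminals. They do not cover predictable arrivals or multiplicity feedback.

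\appendices
\section{Proof of Lemmas}
\begin{IEEEproof}[Proof of Lemma \ref{lm_pot}]
Part (a) holds because $f(\infty)\le\gamma_n(f)$ for $f\in\mathcal F$. For (b), the function $P_nf(b)=\lambda_nf(1)+q_nf(b+1)$ belongs to $\mathcal F$, and $\gamma_n(P_nf)=\gamma_n(f)$.

For (c), assume that $|\nu|\le|\nu'|$, and take $f,g\in\mathcal F$. Then
\[
\big[\nu(f)-|\nu|\gamma_n(f)\big]+\big[\nu'(g)-|\nu'|\gamma_n(g)\big]\le\Delta_n(\nu+\nu')+\big[\nu(f-g)-|\nu|\gamma_n(f-g)\big].
\]
For $x<y$, both $f(x)-f(y)$ and $g(x)-g(y)$ lie in $[0,1]$. Any two values of $f-g$ therefore differ by at most $1$, so the last bracket is at most $|\nu|$. Take the supremum over $f$ and $g$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lm_count}]
Restrict each $p_n$ to $[0,\frac12]$ or to $[\frac12,1]$. On any such box, both sides are affine in each coordinate separately. It thus suffices to treat $p_n\in\{0,\frac12,1\}$.

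Suppose that $j$ of the means equal $1$ and $k$ equal $\frac12$. Let $X$ be the sum of the $k$ fair variables. The left side is the expected number of fair variables among the first two variables that equal $1$, so it is at most $\E\min\{X,2\}$. If $j\ge2$, the right side is $\kappa>2$. If $j=1$, it is $\kappa\Pr\{X\ge1\}\ge\E\min\{X,2\}$. If $j=0$, we need
\[
2-(k+2)2^{-k}\le\tfrac{11}5\big(1-k2^{-k}\big).
\]
This is equivalent to $6k-10\le2^k$, which holds for every integer $k\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lm_ideal}]
We have $Z_{t,x}(\mathbf B)=\sum_{i=1}^x\mathbf 1\{B_{t-x+i}\le i\}$. The terms with $i>\ell$ equal $1$, which gives the first claim. Let $\eta_1,\dots,\eta_\ell$ be independent Bernoulli variables with $\E\eta_i=q^i$. Put $Y_x=\sum_{i\le\min\{x,\ell\}}\eta_i$ and $Y=Y_\ell$. For each $x$, the variable $Z_{t,x}(\mathbf B)$ has the law of $x-Y_x$. Since $\ell\le N$,
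\begin{align*}
\sum_{x=0}^M(N-x+Y_x)_+&=\frac{(N+Y)(N+Y+1)}2-\sum_{i=1}^\ell i\eta_i\\
&=\frac{N(N+1)}2+NY-\sum_{1\le j<i\le\ell}(1-\eta_j)\eta_i .
\end{align*}
The second equality uses $\sum_{j\le i}\eta_j\eta_i=Y(Y+1)/2$. The expectation of the last expression is $NJ$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lm_cen}]
Thin all arrival streams independently to the rate $\lambda=\min_n\lambda_n$, and put $q=1-\lambda$. Among the terminals with a retained arrival in the current slot, serve the one that was served least recently. This is the oldest-first rule for the bufferless model of \cite{hsu17}.

Rank the terminals from most to least recently served. Let $y_i(t)$ be the AoI at rank $i$, and set $y_0=0$. With probability $p_i=1-q^{N-i+1}$, independently of the past, a terminal of rank at least $i$ is served. In that case $y_i(t)=y_{i-1}(t-1)+1$, and otherwise $y_i(t)=y_i(t-1)+1$. By induction on $i$, $\E y_i(t)\to\sum_{j\le i}1/p_j$. Hence
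\[
N\hc\le\sum_{k=1}^N\frac k{1-q^k}\le\frac{N(N+1)}2+\sum_{k,j\ge1}kq^{kj}=\frac{N(N+1)}2+\sum_{j\ge1}\frac{q^j}{(1-q^j)^2}.
\]
The arithmetic-geometric mean inequality gives $1-q^j\ge\lambda jq^{(j-1)/2}$. The last sum is therefore at most $(q/\lambda^2)\sum_jj^{-2}\le2\max_n\sigma_n^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lm_crit}]
Fix $u>(1-1/\theta)_+$, and put $c=\lceil uN\rceil$ and $\rho=1/(u+1/\theta)<1$. Take $N$ large. Implied constants may depend on $u$ and $\theta$.

Each terminal marks its initial packet. After that, it marks the first packet that arrives more than $c$ slots after its previous mark. The marks form independent aperiodic renewal processes with spacing $I=c+A$. Let $\hat a_n(t)$ be the age of the latest marked packet. As $t\to\infty$, the probability of a mark in slot $t$ tends to $1/\E I=(\rho+o(1))/N$, and
\[
\E\hat a_n(t)\to\frac{\E[I(I+1)]}{2\E I}=N\Big(\frac1{2\rho}+\frac\rho{2\theta^2}+o(1)\Big).
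\]
Here $o(1)$ refers to $N\to\infty$.

Divide time into frames of $m=\lfloor\sqrt N\rfloor$ slots, and let $m'=\lfloor(1+\rho)m/2\rfloor$. A frame \emph{overflows} if it contains more than $m'$ marks. If it does not, its marked terminals are served in the first $m'$ slots of the next frame. The last $m-m'$ slots of all frames follow a fixed round-robin schedule. This schedule serves each terminal at deterministic times that are $O(N)$ apart, so $\E h_n(t)^2=O(N^2)$.

Since $m\le c$, the number of marks in a frame is a sum of independent indicators. For late frames its mean is $(\rho+o(1))m$. By Chebyshev's inequality, a late frame overflows with probability $O(1/m)$, even given all arrivals at terminal $n$. Those arrivals determine the frame of the latest mark of terminal $n$ at time $t-2m$, and this frame is late with probability tending to one as $t\to\infty$. Unless it overflows, $h_n(t)\le\hat a_n(t-2m)+2m$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(N/\sqrt m)$ to $\limsup_t\E h_n(t)$. Thus
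\[
\limsup_{N\to\infty}\frac{\hc}N\le\frac1{2\rho}+\frac\rho{2\theta^2}.
\]
As $u\downarrow(1-1/\theta)_+$, we have $\rho\to\min\{1,\theta\}$, and the right side tends to $\phi(\theta)$.
\end{IEEEproof}

\end{document}
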